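\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Me}{\mathcal{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{\textbf{Identifiability and estimation of mean form under elliptical laws with unknown generator and unrestricted scatter}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Configurations of $K$ landmarks in $D\ge2$ dimensions vary elliptically about a mean form and are observed after unknown rotations, reflections and translations. We assume only that the centred errors have a positive definite scatter matrix and no atom at zero. The generator is unknown, the scatter has no Kronecker structure, and no moment need exist. We prove that the law of the inter-landmark distances determines the mean form, the generator and the normalised among-landmark scatter, at every parameter value, if $K\ge7$ in the plane, $K\ge9$ in space, or $K\ge(D+1)^2+1$ for $D\ge4$. These quantities and the mean form difference then have strongly consistent estimators. For $K\ge D^3+D+2$, two normalised models are indistinguishable exactly when their generators agree and their Gaussian counterparts are indistinguishable. Finally, for $K\ge(D+1)^2+1$, nonzero kurtosis and eight finite moments, we give a closed-form root-$n$ consistent estimator of the mean form.
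\end{abstract}

\section{Introduction}\label{sec1}

Morphometrics compares populations of objects through the positions of labelled landmarks. Its basic statistical model adds a random error to a mean configuration and then moves the result by an unknown rigid motion, see \cite{g:91}. The motion changes from one specimen to the next, so the errors are never seen in a common frame. It is therefore not clear in advance that the mean form can be separated from the variation around it.

\cite{l:93} showed that Procrustes superimposition does not achieve this separation. \cite{km:97} showed that the planar Procrustes estimator of shape is consistent under isotropy but can fail without it. As an alternative, \cite{l:93} constructed consistent moment estimators for Gaussian errors with covariance $\Sigma_K\otimes I_D$, and \cite{lm:02} studied identifiability through the maximal invariant. Likelihood methods for planar Gaussian landmarks with more general covariance are found in \cite{dm:91} and \cite{kw:10}.

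The closest earlier work is \cite{cd:15}, which carries the method of moments over to matrix elliptical errors with scatter $\Sigma_K\otimes\Sigma_D$. Their formulae take $\Sigma_D=I_D$ and require the generator to be given. For general $\Sigma_D$ they propose an iteration on heuristic grounds. In their example the estimated mean form changes appreciably with the generator, which is then chosen by comparison with a control group and with other estimates.

This raises a question that comes before any choice of estimator. If neither the generator nor the structure of the scatter is known, do the data determine the mean form at all? We prove that they do, with seven landmarks in the plane or nine in space, for every positive definite scatter and every generator without an atom at zero. They determine the generator as well. We know of no earlier identifiability theorem for this model in which both are left free.

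The proof compares two models having the same law of form. Two linear combinations of landmarks that annihilate both means show that the generators agree. If the mean forms differ, a conditional second moment then forces the generator to be Gaussian, Student or Pearson type II. The last two cases are excluded by studying an algebraic curve. Characterising spherical laws by conditional moments is a classical idea, see \cite{k:70}, \cite{chs:81} and \cite{b:88}. The difficulty here is that only rotation invariant functions are observed, and the scatter is arbitrary.

The work is organised as follows. Section \ref{sec2} sets out the model. Section \ref{sec3} proves the main result, Theorem \ref{main}. Section \ref{sec4} determines, with more landmarks, exactly which models are indistinguishable. Section \ref{sec5} treats estimation of the mean form and the form difference, and Section \ref{sec6} gives examples that limit possible extensions.

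\section{Preliminary results}\label{sec2}

\subsection{Perturbation model and nuisance parameters}

Throughout, $D\ge2$. The observations are the $K\times D$ matrices
$$
 (\mu_0+E_i)\Gamma_i+\mathbf 1_Kt_i^T,\qquad i=1,\dots,n,
$$
where the $E_i$ are independent and identically distributed, and $\Gamma_i\in O(D)$ and $t_i\in\R^D$ are arbitrary. Put $k=K-1$ and $N=kD$. Let $H$ be a $k\times K$ matrix with orthonormal rows orthogonal to $\mathbf 1_K$, and write $\mu=H\mu_0$ and $X_i=\mu+HE_i$.

The matrix $B_i=X_iX_i^T$ can be computed from the $i$th observation and is equivalent to its inter-landmark distances. We call $M=\mu\mu^T$ the \emph{mean form}. It determines $\mu_0$ up to a rigid motion, the distances between the mean landmarks being given by
\begin{equation}\label{dist}
 d_{jl}^2=(e_j-e_l)^TH^TMH(e_j-e_l).
\end{equation}

\subsection{Elliptical laws with unrestricted scatter}

Give $\R^{k\times D}$ the inner product $\langle X,Y\rangle=\tr X^TY$, and let $U$ be uniform on its unit sphere.

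\begin{definition}
A \emph{model} consists of $\mu\in\R^{k\times D}$, a positive definite operator $\Sigma$ on $\R^{k\times D}$, and the law of a random variable $R>0$ independent of $U$. It describes
$$
 X=\mu+RV,\qquad V=\Sigma^{1/2}U,\qquad B=XX^T.
$$
The model is \emph{normalised} if $\tr\Sigma=1$. Two models are \emph{equivalent} if they give $B$ the same law.
\end{definition}

This is the stochastic representation of \cite{chs:81}. Giving the law of $R$ is the same as giving the generator, and normalisation only fixes the scale shared by $R$ and $\Sigma$. Every elliptical density for the $E_i$ centred at zero leads to such a model. Primes always refer to a second model and never to derivatives.

Let $Z=\chi V\sim\mathcal N(0,\Sigma)$, where $\chi^2$ is an independent $\chi^2_N$ variable. A vector $a\in\R^k$ is called a \emph{contrast}. It is \emph{centred} if $a^T\mu=0$. Put
$$
 \Sigma(a,b)=E\,Z^Tab^TZ\in\R^{D\times D},\qquad S=E\,ZZ^T\in\R^{k\times k}.
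$$
We call $S$ the \emph{among-landmark scatter}; note that $\tr S=\tr\Sigma$. In the Kronecker case $\Sigma X=\Sigma_KX\Sigma_D$ we have $\Sigma(a,b)=(a^T\Sigma_Kb)\Sigma_D$ and $S=(\tr\Sigma_D)\Sigma_K$. In general, with the Frobenius norm,
\begin{equation}\label{wick}
 E|a^TZ|^2|b^TZ|^2=(a^TSa)(b^TSb)+2\|\Sigma(a,b)\|^2.
\end{equation}

\subsection{The Gaussian counterpart}

The \emph{Gaussian counterpart} of a model is $\mu+Z$. Regard a symmetric $k\times k$ matrix $T$ as the operator $X\mapsto TX$, and define
$$
 f(T)=\det(I+\Sigma T),\qquad g(T)=\langle\mu,T(I+\Sigma T)^{-1}\mu\rangle.
$$
For $X=\mu+\sqrt w\,Z$ and $T\ge0$, completing the square gives
\begin{equation}\label{lap}
 E\exp(-\tfrac12\tr TB)=f(wT)^{-1/2}\exp\{-g(wT)/(2w)\}.
\end{equation}

\begin{lemma}\label{gauss}
Let $w\ne0$ be complex. If the right side of \eqref{lap} has the same Taylor series at $0$ for two models, on some linear space of symmetric matrices, then $f=f'$ and $g=g'$ on that space.
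\end{lemma}

\begin{proof}
We have $\exp\{(g-g')/w\}=f'/f$. On a line through $0$, both $g-g'$ and $f'/f$ are rational. The exponential of a nonconstant rational function has an essential singularity. Hence $g-g'$ is constant on the line, and it vanishes at $0$.
\end{proof}

In particular, the Gaussian counterparts of two models are equivalent if and only if $f=f'$ and $g=g'$.

\section{Identifiability of the mean form and the generator}\label{sec3}

\subsection{Quadratic forms in two contrasts}

Write $\Me F(s)=\int_0^\infty t^{s-1}F(t)\,dt$. We shall compare such transforms along $s=\frac12+\ii\tau$ as $\tau\to+\infty$.

Let $\mathbb K$ be the field of formal series $\sum_{j\le j_0}c_j\tau^{j/2}$ with complex coefficients. The \emph{order} of a series is its largest exponent. Let $\mathcal R$ be the ring of finite sums $\sum_{\lambda>0}\sigma_\lambda[\lambda]$, with $\sigma_\lambda\in\mathbb K$ and $[\lambda_1][\lambda_2]=[\lambda_1\lambda_2]$. In a product, the largest points of the two supports multiply, and so do the smallest. Hence $\mathcal R$ is an integral domain and its units have the form $\sigma[\gamma]$.

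Reading $[\lambda]$ as $\lambda^{-s}$, we regard elements of $\mathcal R$ as asymptotic expansions. The expansion of a product is the product of the expansions. A function has at most one expansion, because a nonzero trigonometric polynomial does not tend to zero. The next lemma is proved in the appendix.

\begin{lemma}\label{exp}
Let $F(t)=\prod_j(1+t\lambda_j)^{-m_j/2}$, with distinct $\lambda_j>0$ and positive integers $m_j$ of sum at least $2$. Then $e^{-\ii\pi s}\Me F(s)$ has an expansion $\widehat F=\sum_j\sigma_j[\lambda_j]$. The leading term of $\sigma_j$ is
$$
 c_jA_j\tau^{m_j/2-1},\qquad A_j=\prod_{l\ne j}|1-\lambda_l/\lambda_j|^{-m_l/2},
$$
where $c_j\ne0$ depends only on the multiplicities and on the ordering of the $\lambda_l$.
\end{lemma}

Fix linearly independent contrasts $a_1,a_2$. For $z>0$ put
$$
 L_z(X)=|a_1^TX|^2+z|a_2^TX|^2,\qquad F_z(t)=Ee^{-tL_z(Z)/2}=\prod_j(1+t\lambda_j(z))^{-m_j/2}.
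$$
The $\lambda_j(z)$ are the eigenvalues of the covariance matrix of $(a_1^TZ,\sqrt z\,a_2^TZ)$. By Rellich's theorem on analytic symmetric matrices \citep[Ch.~II, \S6]{kato}, they can be taken to be distinct real analytic functions on $(0,\infty)$, with multiplicities $m_j$ of sum $2D$. We call them \emph{branches}.

Two branches are in the same \emph{class} if their ratio is constant. A class is \emph{good} if the functions $A_j(z)$ of its branches are linearly independent on every open interval where no two branches meet.

\begin{lemma}\label{good}
If there are exactly two classes, both are good. If $D\le3$, there is always a good class.
\end{lemma}

\begin{proof}
Let the two classes be $\{\theta_j\lambda\}$ and $\{\tilde\theta_l\tilde\lambda\}$. The ratio $x=\tilde\lambda/\lambda$ is analytic and nonconstant, so it fills an interval. There $A_j$ is a nonzero constant times $\prod_l(\theta_j-\tilde\theta_lx)^{-\tilde m_l/2}$. Continue a linear relation among these functions to the upper half-plane, and let $\theta_j$ be the largest value that occurs in it. As $x\to\theta_j/\min_l\tilde\theta_l$, that term alone is unbounded, a contradiction.

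For the second assertion, let $z\to0$. Branches of total multiplicity $D$ tend to zero, and the others stay away from zero. Each class lies in one of these two groups. If each group is a single class, the first assertion applies. Otherwise a group with at most three branches contains two classes, so some class has a single branch. Such a class is good.
\end{proof}

\begin{lemma}\label{mult}
Suppose that $D\le3$ or $\Sigma(a_1,a_2)=0$. Let $G_z$ be functions satisfying
\begin{equation}\label{cross}
 \Me G_z(s)\,\Me F_y(s)=\Me F_z(s)\,\Me G_y(s),\qquad y,z>0,\quad \operatorname{Re}s=\tfrac12.
\end{equation}
\begin{enumerate}
\item[(a)] If $G_z=F'_z$ comes from a second scatter $\Sigma'$, then $F'_z(t)=F_z(\gamma t)$ for some $\gamma>0$ and all $z$.
\item[(b)] If $G_z=r_zF_z$, where $r_z(t)$ is a linear combination of $1$ and the $(1+t\lambda_j(z))^{-1}$, then $\Me G_z/\Me F_z$ is a polynomial in $s$ of degree at most one.
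\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{exp} and linearity, $G_z$ has an expansion $\widehat G_z$. In case (a), pool the branches of the two scatters before forming classes. Choose an open interval $J$ on which distinct branches do not meet. For almost every $(z,y)\in J^2$, an equality
$$
 \lambda_j(z)\lambda_l(y)=\lambda_p(z)\lambda_q(y)
$$
can hold only if $\lambda_j,\lambda_p$ are in one class and $\lambda_l,\lambda_q$ are in one class. This is because nonconstant analytic functions have discrete level sets. Fix $y\in J$ for which this is true for almost every $z\in J$. For these $z$, the identity $\widehat G_z\widehat F_y=\widehat F_z\widehat G_y$ splits by classes:
\begin{equation}\label{split}
 \widehat G_{z,C}\,\widehat F_y=\widehat F_{z,C}\,\widehat G_y,
\end{equation}
where the subscript $C$ keeps the terms from the class $C$.

If $\Sigma(a_1,a_2)=0$, the branches of $\Sigma$ are constants and multiples of $z$, so they form two classes. Thus in all cases Lemma \ref{good} provides a good class $\{\theta_1\lambda,\dots,\theta_q\lambda\}$ for $\Sigma$. Let $C$ be the class containing it. Choose $z_1,\dots,z_q$ satisfying \eqref{split} and $\det(A_j(z_l))\ne0$. Then
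$$
 [\lambda(z_l)]^{-1}\widehat F_{z_l,C}=\sum_j\sigma_{lj}[\theta_j],
$$
and the leading terms in Lemma \ref{exp} show that $(\sigma_{lj})$ is invertible over $\mathbb K$. Linear combinations of \eqref{split} therefore give
\begin{equation}\label{div}
 [\theta_j]\widehat G_y=\omega_j\widehat F_y,\qquad j=1,\dots,q,
\end{equation}
where $\omega_j$ is a $\mathbb K$-linear combination of the $[\lambda(z_l)]^{-1}\widehat G_{z_l,C}$. Hence $\widehat G_y=\omega\widehat F_y$, where $\omega=[\theta_j]^{-1}\omega_j\in\mathcal R$ does not depend on $j$.

(a) By \eqref{split}, every class contains branches of both scatters. So they have equally many classes, and Lemma \ref{good} provides a good class for $\Sigma'$ too. Exchanging their roles shows that $\omega$ is a unit $\sigma[\gamma]$. Thus the eigenvalues for $\Sigma'$ at $y$ are the $\gamma\lambda_j(y)$, and $m'_j-m_j$ is twice the order of $\sigma$ for every $j$. Both sets of multiplicities sum to $2D$, so $m'_j=m_j$ and $\Me F'_y=\gamma^{-s}\Me F_y$. By \eqref{cross} the same holds for every $z$, and uniqueness of Mellin transforms gives the claim.

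(b) The function $t\partial_tF_z/F_z=-D+\frac12\sum_jm_j(1+t\lambda_j(z))^{-1}$ has the form allowed for $r_z$, and $\Me(t\partial_tF_z)=-s\Me F_z$. After subtracting a fixed multiple of $t\partial_tF_z$ from every $G_z$, we may suppose that $r_y$ has no pole at $-1/\lambda_1(y)$.

Each $\omega_j=[\theta_j]\omega$ in \eqref{div} is supported in $\{\theta_1,\dots,\theta_q\}$. Taking the largest and the smallest $\theta_j$ shows that $\omega\in\mathbb K$. By Lemma \ref{exp}, the coefficient of $[\lambda_j(y)]$ in $\widehat G_y$ has order $m_j/2$ if $r_y$ has a pole at $-1/\lambda_j(y)$, and order at most $m_j/2-1$ otherwise. The case $j=1$ shows that $\omega$ has order at most $0$. It follows that $r_y$ has no pole at all, so it is constant. Now \eqref{cross} gives the claim for every $z$.
\end{proof}

\subsection{Gaussian, Student and Pearson type II laws}

The general problem will reduce to three families. Write $(c)_j=c(c+1)\cdots(c+j-1)$.

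\begin{lemma}\label{pearson}
Let $k\ge3$. Suppose that two equivalent models have the same law of $R$, of one of the following kinds:
\begin{enumerate}
\item[(i)] $R^2\sim\chi^2_N$;
\item[(ii)] $R^2\sim\chi^2_N/\chi^2_\nu$, with independent terms and $\nu>0$;
\item[(iii)] $R\le1$ and $ER^{2j}=(N/2)_j/(c)_j$ for all $j$, with $c\ge N/2$.
\end{enumerate}
Then $M=M'$.
\end{lemma}

\begin{proof}
Case (i) follows from Lemma \ref{gauss}, since the linear term of $g$ is $\tr TM$. For the other cases fix $b\ne0$, put $\Lambda=\Sigma(b,b)$ and $m=b^T\mu$, and write
$$
 f(v)=\det(I_D+v\Lambda),\qquad y(v)=m(I_D+v\Lambda)^{-1}m^T.
$$
For $T=tbb^T$, the right side of \eqref{lap} is $f(wt)^{-1/2}e^{-ty(wt)/2}$. Since $y(0)=b^TMb$, it suffices to prove $y=y'$. Define
$$
 \xi(v)=\frac1v\pm y(v),\qquad \eta=v^{p-1}f(v)^{-1/2}dv,
$$
with the plus sign and $p=-\nu/2$ in case (ii), and the minus sign and $p=c-1$ in case (iii).

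\emph{Step 1: for small $v>0$, the law of $|b^TX|$ determines $\eta$ written in the variable $\xi$.} In case (ii), integrate over $1/w\sim\chi^2_\nu$ and substitute $v=wt$. This gives
$$
 Ee^{-t|b^TX|^2/2}=\frac{(t/2)^{\nu/2}}{\Gamma(\nu/2)}\int_0^\infty e^{-t\xi(v)/2}\,\eta .
$$
The map $\xi$ is a decreasing diffeomorphism of $(0,\infty)$, so the assertion follows from uniqueness of Laplace transforms.

In case (iii), the moments of $X$ are obtained from those of $\mu+\sqrt wZ$ on replacing $w^j$ by $ER^{2j}/E\chi^{2j}=2^{-j}/(c)_j$. Let $\operatorname{co}_n$ denote the coefficient of $v^n$. Comparing coefficients of $(t/2)^n$ gives
\begin{align*}
 h_n:=\frac{(-1)^n(c)_n}{n!}E|b^TX|^{2n}
 &=\sum_{l=0}^n\frac{(c)_n}{(c)_{n-l}\,l!}\operatorname{co}_n\{f^{-1/2}(-vy)^l\}\\
 &=\operatorname{co}_n\{f^{-1/2}(1-vy)^{c+n-1}\}.
\end{align*}
Lagrange's formula \citep{ge:16} states that $\sum_n\zeta^n\operatorname{co}_n\{P\phi^n\}=(P/\phi)\,dv/d\zeta$ when $\zeta=v/\phi(v)$. With $\phi=1-vy$ we have $\zeta=1/\xi$, and so $\eta=\zeta^{c-2}\sum_nh_n\zeta^n\,d\zeta$, as required.

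\emph{Step 2: an algebraic curve.} By Step 1, the analytic germ $v'=v+O(v^2)$ defined by $\xi'(v')=\xi(v)$ carries $\eta'$ to $\eta$. This germ is algebraic. Let $\mathcal S$ be its compact Riemann surface, that is, the normalisation of the irreducible component of $\{\xi(v)=\xi'(v')\}$ containing its graph. Then $v$ and $v'$ are meromorphic on $\mathcal S$.

For $x$ on the Riemann sphere, let $\iota(x)$ be one plus the exponent of $\eta$ in a local coordinate at $x$. Thus
$$
 \iota(0)=p,\qquad \iota(\infty)=D/2-p,\qquad 1-D/2\le\iota(x)\le1\quad\text{for all other }x.
$$
The same holds for $\iota'$. The logarithmic derivative of $\eta/\eta'$ is a meromorphic differential on $\mathcal S$. It vanishes on an arc, hence everywhere. Taking residues gives
\begin{equation}\label{index}
 e\,\iota(v)=e'\,\iota'(v')
\end{equation}
at each point of $\mathcal S$, where $e$ and $e'$ are the local degrees of $v$ and $v'$. If $\xi$ is locally injective at $x$ and $\xi'$ at $x'$, the curve is locally the graph of a biholomorphism. In that case at most one point of $\mathcal S$ lies over $(x,x')$, and $e=e'=1$ there.

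In case (ii), $\xi$ and $\xi'$ are sums of simple fractions with real poles and positive residues. All their zeros, including $\infty$, are therefore simple. At a point where $v=\infty$, the value $v'$ is a zero of $\xi'$, and \eqref{index} gives $\iota'(v')=(D+\nu)/2>1$. This forces $v'=\infty$. So $v$ has exactly one pole on $\mathcal S$, which is simple. By symmetry the same is true of $v'$, at the same point. Hence $v'$ is an affine function of $v$.

In case (iii), $p\ge kD/2-1>D-1\ge1$, and all poles of $\xi$ and $\xi'$ are finite and simple. At a point where $v=0$, the value $v'$ is a pole of $\xi'$, and \eqref{index} gives $\iota'(v')=p>1$. This forces $v'=0$. So $v$, and by symmetry $v'$, has degree one on $\mathcal S$, and $v'$ is a M\"obius function of $v$. At $v=\infty$, \eqref{index} gives $\iota'(v')=D/2-p<1-D/2$, so $v'=\infty$. Again $v'$ is affine in $v$.

In both cases $v'=v+O(v^2)$ now gives $v'=v$. Thus $\xi=\xi'$ and $y=y'$.
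\end{proof}

\subsection{Arbitrary generator}

Put
$$
 K_0(2)=7,\qquad K_0(3)=9,\qquad K_0(D)=(D+1)^2+1\quad(D\ge4).
$$

\begin{theorem}\label{main}
Let $K\ge K_0(D)$. If two normalised models are equivalent, then $M=M'$, $S=S'$, and $R$ and $R'$ have the same law.
\end{theorem}

\begin{proof}
The contrasts centred in both models form a space of dimension at least $k-2D$. This is at least $2$, and it exceeds $D^2$ when $D\ge4$. Choose linearly independent $a_1,a_2$ in it, with $\Sigma(a_1,a_2)=0$ if $D\ge4$. For fixed $a_1\ne0$ the latter requirement is a system of $D^2$ linear equations, which $a_1$ itself does not solve, so the choice is possible. The variable $L=L_z(X)=R^2L_z(V)$ is a function of $B$.

\emph{Step 1: the generator.} For imaginary $s$ and every $z>0$,
\begin{equation}\label{fac}
 ER^{2s}\,EL_z(V)^s=ER'^{2s}\,EL_z(V')^s.
\end{equation}
No factor vanishes near $s=0$, so there $EL_z(Z')^s/EL_z(Z)^s$ does not depend on $z$. These moments are analytic for $\operatorname{Re}s>-D$, and $\Me F_z(s)=2^s\Gamma(s)EL_z(Z)^{-s}$. By analytic continuation, \eqref{cross} holds with $G_z=F'_z$.

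Take $\gamma$ from Lemma \ref{mult}(a) and replace $(\Sigma',R')$ by $(\Sigma'/\gamma,\sqrt\gamma R')$. Then $F'_z=F_z$, so $EL_z(V)^s=EL_z(V')^s$. This function has isolated zeros, and \eqref{fac} shows that $R$ and $R'$ have the same law.

\emph{Step 2: a weighted second moment.} Fix a contrast $b$ and put $\Delta=b^T(M'-M)b$. Since $L_z$ has rank $2D\ge4$, we have $E\,L_z(V)^{-1}<\infty$. For bounded $\psi$ with compact support in $(0,\infty)$, the symmetry $V\mapsto-V$ gives
$$
 E\frac{\psi(L)|b^TX|^2}{L}=b^TMb\;E\frac{\psi(L)}L+E\frac{\psi(L)|b^TV|^2}{L_z(V)},
$$
with all terms finite. The first two expectations depend only on the law of $B$. Hence
\begin{equation}\label{diff}
 \Delta\,E\frac{\psi(L)}L=E\frac{\psi(L)|b^TV|^2}{L_z(V)}-E\frac{\psi(L')|b^TV'|^2}{L_z(V')}.
\end{equation}
If $\Delta\ne0$, letting $\psi\uparrow1$ shows that $EL^{-1}<\infty$, and so $ER^{-2}<\infty$. Thus \eqref{diff} extends to all bounded $\psi$, its left side being read as zero when $\Delta=0$.

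Take $\psi(x)=x^s$ with $s$ imaginary, and multiply by $E\chi^{2s}=(N+2s-2)E\chi^{2s-2}$. We obtain
\begin{equation}\label{key}
 \Delta\,(N+2s-2)\,ER^{2s-2}\,EL_z(Z)^{s-1}=ER^{2s}\,W_z(s),
\end{equation}
where
$$
 W_z(s)=E\,L_z(Z)^{s-1}|b^TZ|^2-E\,L_z(Z')^{s-1}|b^TZ'|^2
$$
is analytic for $\operatorname{Re}s>1-D$.

\emph{Step 3: the mean form.} Suppose that $\Delta\ne0$. By \eqref{key}, $W_z(s)/EL_z(Z)^{s-1}$ does not depend on $z$, first for small imaginary $s$ and then by continuation. Put
$$
 G_z(t)=E\,e^{-tL_z(Z)/2}|b^TZ|^2-E\,e^{-tL_z(Z')/2}|b^TZ'|^2.
$$
Then $\Me G_z(s)=2^s\Gamma(s)W_z(1-s)$, so \eqref{cross} holds.

Write $L_z(Z)=\sum_{j=1}^N\lambda_ju_j^2$ and $b^TZ=\sum_{j=1}^Nu_j\beta_j$, with independent standard normal $u_j$, fixed row vectors $\beta_j$, and zero eigenvalues included. The first term of $G_z$ is then $F_z(t)\sum_j|\beta_j|^2/(1+t\lambda_j)$. The second has the same form, because $F'_z=F_z$. So Lemma \ref{mult}(b) applies, and \eqref{key} becomes
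\begin{equation}\label{rec}
 (N+2s-2)\,ER^{2s-2}=(\alpha+\beta s)\,ER^{2s},\qquad s\in\ii\R.
\end{equation}
Here $\alpha,\beta$ are real, since $W_z$ is real on the real axis, and $s=0$ shows that $\alpha>0$.

Let $\rho$ be the law of $x=R^2$. By Mellin inversion, every smooth function with compact support in $(0,\infty)$ is an integral of the $x^s$, $s\in\ii\R$, against a rapidly decreasing weight. Hence \eqref{rec} gives, in the sense of distributions,
$$
 \frac d{dx}\{(2-\beta x)\rho\}=\Big(\frac{N-2}x-\alpha\Big)\rho.
$$
If $\beta=0$, then $\rho$ has density proportional to $x^{N/2-1}e^{-\alpha x/2}$. Otherwise, on each interval not containing $2/\beta$, it has density proportional to
$$
 x^{N/2-1}|2-\beta x|^{\alpha/\beta-N/2}.
$$
Up to a common change of scale in $R$ and $R'$, the case $\beta=0$ is case (i) of Lemma \ref{pearson}, and $\beta<0$ is case (ii) with $\nu=-2\alpha/\beta$.

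If $\beta>0$, the displayed function is not integrable at infinity, so $R^2\le2/\beta$. Both sides of \eqref{rec} are then analytic for $\operatorname{Re}s>0$ and continuous up to the boundary. Therefore \eqref{rec} holds at $s=1,2,\dots$, which gives $E(\beta R^2/2)^j=(N/2)_j/(c)_j$ with $c=1+\alpha/\beta$. Taking $j=1$ shows that $c\ge N/2$. Up to scale, this is case (iii).

In each case Lemma \ref{pearson} contradicts $\Delta\ne0$. Hence $M=M'$.

\emph{Step 4: the among-landmark scatter.} Now \eqref{key} gives $W_z(s)=0$ for small imaginary $s$, and so identically. At $s=1$ this says that $b^TSb=b^TS'b$. Thus $S=S'$, and taking traces shows that the factor $\gamma$ of Step 1 was $1$.
\end{proof}

\section{Identifiability when $\Sigma$ is a general positive definite matrix}\label{sec4}

With more landmarks, ignorance of the generator causes no loss of identifiability at all.

\begin{theorem}\label{full}
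Suppose that $K\ge D^3+D+2$, or that $K\ge K_0(D)$ and $\Sigma$ is a Kronecker product. Two normalised models $(\mu,\Sigma,R)$ and $(\mu',\Sigma',R')$ are equivalent if and only if $R$ and $R'$ have the same law, $f=f'$ and $g=g'$.
\end{theorem}

\begin{proof}
Suppose that the three conditions hold. Fix $T\ge0$ and let $\delta(r)$ be the difference between the two values of $E(e^{-\tr TB/2}\mid R=r)$. By \eqref{lap}, $E\delta(\sqrt w\chi)=0$ for every $w>0$. Uniqueness of Laplace transforms gives $\delta=0$, and integration over $R$ gives equivalence.

Conversely, let the models be equivalent. Since $D^3+D+2\ge K_0(D)$, Theorem \ref{main} applies, and the models have the same centred contrasts. Steps 2 and 4 of its proof are now valid for any linearly independent centred pair $a_1,a_2$. Taking $s=2$ and $z\to0$ in $W_z(s)=0$, and using \eqref{wick}, we find that
\begin{equation}\label{norms}
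 \|\Sigma(a,b)\|=\|\Sigma'(a,b)\|\quad\text{for all centred $a$ and all $b$.}
\end{equation}

Fix $A\in\R^{k\times D}$ of rank $D$. Requiring $\Sigma(a,b)=0$ for each column $b$ of $A$ imposes at most $D^3$ linear conditions on $a$, and at most $D$ in the Kronecker case. The centred contrasts have dimension at least $k-D$, so there is a centred solution $a\ne0$. By \eqref{norms} it is also a solution for $\Sigma'$.

In each model we may therefore represent $(a^TV,A^TV)$ as $(U_1\Sigma(a,a)^{1/2},\Psi U_2)$, where $\Psi$ is linear and $U_1,U_2$ are disjoint blocks of $D$ and $D^2$ coordinates of $U$. The direction of $U_1$ is independent of $(|U_1|,U_2)$. So $|a^TX|=\zeta R|U_1|$, where $\log\zeta$ is bounded and independent of $(R|U_1|,A^TX)$. Hence, for bounded $\psi$ and imaginary $s$,
$$
 E\zeta^s\cdot E\{(R|U_1|)^s\psi(A^TBA)\}
$$
is the same in both models. The choice $\psi=1$ shows that the entire function $E\zeta^s$ is the same, and it can be cancelled. Thus $(R|U_1|,A^TBA)$ has the same law in both models. So does $(RU_1,A^TX\Gamma)$, where $\Gamma$ is independent and Haar distributed on $O(D)$.

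Define $\varphi$ by $Ee^{\ii\langle Y,RU\rangle}=\varphi(\|Y\|^2)$. It is continuous, $\varphi(0)=1$, and it tends to zero at infinity because $R>0$. For $C\in\R^{D\times D}$ put $\ell=\langle AC\Gamma,\mu\rangle$ and $Q=\langle AC\Gamma,\Sigma(AC\Gamma)\rangle$. Equality of characteristic functions shows that
\begin{equation}\label{shift}
 E\{\psi(Q)\cos\ell\}=E\{\psi(Q')\cos\ell'\}\quad\text{for all }C
\end{equation}
holds for every translate $\psi=\varphi(x+\cdot)$, $x\ge0$.

We claim that \eqref{shift} holds for $\psi(x)=e^{-wx/2}$ with some complex $w\ne0$. Averaging translates of $\varphi$ against a smooth bump gives a smooth $\psi_0\ne0$, tending to zero at infinity, whose translates all satisfy \eqref{shift}. Replace $C$ by $tC$ and take the coefficient of $t^{2n}$. This gives equations
$$
 \sum_{j=0}^nc_{nj}(C)\,\psi_0^{(j)}(x)=0,\qquad x\ge0,
$$
with coefficients that do not depend on $\psi_0$. If all the $c_{nj}(C)$ vanish, the claim holds with $w=1$, by analyticity in $t$. Otherwise $\psi_0$ solves a nontrivial linear differential equation with constant coefficients. The complex span of its translates is then finite dimensional and stable under differentiation, so it contains an exponential. That exponential tends to zero at infinity, so $w\ne0$. The claim follows.

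For $w>0$, $E\{e^{-wQ/2}\cos\ell\}$ is the characteristic function of $A^T(\mu+\sqrt wZ)\Gamma$, whose moments are polynomials in $w$. The claim shows that these polynomials agree for the two models at one complex $w\ne0$. Hence the right sides of \eqref{lap} have the same Taylor series on the matrices $T=AT_0A^T$. By Lemma \ref{gauss}, $f=f'$ and $g=g'$ on these matrices.

It follows that $A^T(\mu+Z)\Gamma$, and in particular its trace $\langle A,(\mu+Z)\Gamma\rangle$, has the same law in both models. Matrices $A$ of rank $D$ are dense, so $(\mu+Z)\Gamma$ has the same characteristic function in both. The Gaussian counterparts are therefore equivalent, and $f=f'$, $g=g'$.
\end{proof}

The quadratic term of $g$ is $-\langle T\mu,\Sigma(T\mu)\rangle$. So Theorem \ref{full} identifies, in particular, the scatter of the linearised form $\mu V^T+V\mu^T$. For the model of \cite{cd:15} it identifies everything.

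\begin{corollary}
Let $K\ge K_0(D)$, and let two equivalent normalised models have Kronecker scatters with $\tr\Sigma_D=\tr\Sigma'_D$. Then $\Sigma'_K=\Sigma_K$, and there is one $\Gamma\in O(D)$ with $\mu'=\mu\Gamma$ and $\Sigma'_D=\Gamma^T\Sigma_D\Gamma$.
\end{corollary}

\begin{proof}
The matrix $S$ gives $\Sigma_K$, and $f(vbb^T)$ then gives the spectrum of $\Sigma_D$. After a rotation we may assume $\Sigma'_D=\Sigma_D$. The residues of $g(vbb^T)$ give $\mu P\mu^T=\mu'P\mu'^T$ for every eigenprojection $P$ of $\Sigma_D$. An orthogonal map of each eigenspace therefore carries $\mu P$ to $\mu'P$.
\end{proof}

\section{Estimation of the mean form and the form difference}\label{sec5}

\subsection{Consistent estimation without moments}

We use the minimum distance principle of \cite{w:57}. For a normalised model $\vartheta$ let $\Phi_\vartheta(T)=Ee^{\ii\tr TB}$, and let $\Phi_n$ be the empirical version based on $B_1,\dots,B_n$. Let $\|\cdot\|_2$ be the $L^2$ norm for a fixed nondegenerate Gaussian measure on symmetric matrices. Choose a normalised model $\vartheta_n=(\mu_n,\Sigma_n,R_n)$ at which
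$$
 \|\Phi_n-\Phi_\vartheta\|_2+n^{-1/4}\tr\Sigma^{-1}
$$
is within $1/n$ of its infimum. The choice can be made measurably from a countable dense set of models.

\begin{theorem}\label{cons}
Let $K\ge K_0(D)$. Under every normalised model, almost surely $M_n\to M$, $S_n\to S$, and the law of $R_n$ converges weakly to that of $R$.
\end{theorem}

\begin{proof}
Let $\vartheta$ be the true model. The summands of $\Phi_n$ are bounded, so $E\|\Phi_n-\Phi_\vartheta\|_2^6=O(n^{-3})$. By the Borel--Cantelli lemma, $n^{1/4}\|\Phi_n-\Phi_\vartheta\|_2\to0$ almost surely. Comparing $\vartheta_n$ with $\vartheta$ gives
$$
 \limsup\tr\Sigma_n^{-1}\le\tr\Sigma^{-1},\qquad \|\Phi_{\vartheta_n}-\Phi_\vartheta\|_2\to0.
$$
So the $\Sigma_n$ stay in a compact set of positive definite operators, and the fitted laws of $B$ converge weakly to the true one. Since $\|X\|^2=\tr B$, the fitted laws of $X$ are tight. They are symmetric about $\mu_n$, so $\mu_n$ is bounded, and then the laws of $R_n$ are tight.

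Any subsequential limit $(\mu',\Sigma',R')$ gives $B$ its true law. That law has no atom, because $|a^TX|=R|a^TV|$ has none for a centred $a\ne0$. Thus $R'>0$ almost surely, and the limit is a normalised model. Theorem \ref{main} completes the proof.
\end{proof}

The form difference matrix of two populations has entries $d^{\rm I}_{jl}/d^{\rm II}_{jl}$, $j\ne l$, see \cite{l:93}.

\begin{corollary}
Let $K\ge K_0(D)$, and let the mean landmarks of population II be distinct. The populations may have different unknown scatters and generators. Then the plug-in estimator of the form difference matrix is strongly consistent as both sample sizes tend to infinity.
\end{corollary}

\begin{proof}
Combine Theorem \ref{cons} with \eqref{dist}.
\end{proof}

\subsection{Method-of-moments estimator}

\cite{cd:15} base their estimators on the first two moments of $B$. With enough landmarks and nonzero kurtosis, these moments still suffice in the present model. Assume $ER^4<\infty$ and put
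$$
 \kappa=\frac{N\,ER^4}{(N+2)(ER^2)^2}-1,\qquad C_b=\cov(B,\,b^TBb)\in\R^{k\times k}.
$$
For symmetric $C$, let $\lambda^*(C)$ be the $(D+1)$th smallest root of $\det(C-\lambda\,EB)=0$, counted with multiplicity. Define the matrix $\Omega$ by
$$
 \Omega_{jl}=\tfrac14\{\lambda^*(C_{e_j+e_l})-\lambda^*(C_{e_j-e_l})\}.
$$

\begin{theorem}\label{mom}
Let $K\ge(D+1)^2+1$, $ER^4<\infty$ and $\kappa\ne0$. Then
$$
 \kappa=\lambda^*(\Omega),\qquad M=EB-\Omega/\lambda^*(\Omega).
$$
Substituting sample moments gives a strongly consistent estimator of $M$. Its error is $O_P(n^{-1/2})$ if $ER^8<\infty$.
\end{theorem}

\begin{proof}
Rescale $R$ and $\Sigma$ so that $ER^2=N$. Then $EB=M+S>0$. Odd moments of $V$ vanish, so \eqref{wick} gives
$$
 a^TC_ba=4a^T\mu\,\Sigma(a,b)\,\mu^Tb+2(1+\kappa)\|\Sigma(a,b)\|^2+\kappa(a^TSa)(b^TSb).
$$
On centred contrasts, the quadratic form $C_b-\kappa(b^TSb)EB$ therefore equals $2(1+\kappa)\|\Sigma(a,b)\|^2$. So it is nonnegative on a subspace of codimension at most $D$, and it vanishes on a subspace of dimension at least $k-D-D^2\ge D+1$. The Courant--Fischer theorem gives $\lambda^*(C_b)=\kappa\,b^TSb$, and hence $\Omega=\kappa S$.

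The form $\Omega-\kappa EB=-\kappa M$ vanishes on centred contrasts, so the same argument gives $\lambda^*(\Omega)=\kappa$. Finally, ordered eigenvalues are Lipschitz functions of a symmetric matrix. The formula for $M$ is thus Lipschitz near the true moments, and the strong law and Chebyshev's inequality give the last two assertions.
\end{proof}

\section{Examples}\label{sec6}

The first example shows that some assumptions are needed. Take any model with $\mu\ne0$ and an independent Haar distributed $\Gamma$. Then $X\Gamma$ has the same $B$ as $X$ and is symmetric about zero. So ellipticity cannot be replaced by central symmetry, whatever the number of landmarks. When $K=2$, the vector $X\Gamma$ is spherical, so the conclusion of Theorem \ref{main} fails for two landmarks.

The second example shows that $\Sigma$ itself need not be identifiable up to a common rotation with $\mu$, however large $K$ is. Let $D=2$, identify $\R^{k\times2}$ with $\mathbb C^k$, and let $\mu$ have real rank two. Put $X=\zeta\mu+Y$, where $Y$ is standard complex normal in the Hermitian complement of $\mu$. Let $\zeta\in\mathbb C$ be independent and nondegenerate normal, with mean $1$ and correlated real and imaginary parts.

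Multiplication by a unit complex number is a rotation and preserves the law of $Y$. Hence the law of $B$ depends on $\zeta$ only through $|\zeta|$. Replacing $\zeta$ by $\bar\zeta$ gives an equivalent model with the same mean, the same $\tr\Sigma$ and a different $\Sigma$. The only orthogonal matrix fixing $\mu$ is the identity, so the two models are not rotations of each other.

\section{Conclusions}

\begin{enumerate}
\item For $K\ge K_0(D)$ and positive definite scatter, consistent estimation of the mean form and the form difference requires neither a choice of generator nor a Kronecker structure.
\item For $K\ge D^3+D+2$, the law of $R$ and the functions $f$ and $g$ form a complete list of what can be learned about a normalised model.
\item The bounds on $K$ are sufficient, and we have not shown that they are the smallest possible. The range $3\le K<K_0(D)$, which includes the six-landmark vertebrae of \cite{cd:15}, is not settled here.
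\item A rate of convergence has been obtained only under the conditions of Theorem \ref{mom}.
\end{enumerate}

\appendix

\section{Expansion of the Mellin transform}

\begin{proof}[Proof of Lemma \ref{exp}]
Write $\Me F(s)=\int_\R e^{sx}F(e^x)\,dx$. The function $F(e^x)$ continues analytically to the strip $0\le\operatorname{Im}x\le\pi+1$, cut vertically upwards from the points $x_j=\ii\pi-\log\lambda_j$. In this strip $e^{x/2}F(e^x)$ decays exponentially as $\operatorname{Re}x\to\pm\infty$. Move the path to the upper edge, with a loop around each cut. The upper edge contributes $O(e^{-(\pi+1)\tau})$, which is $O(e^{-\tau})$ after multiplication by $e^{-\ii\pi s}$.

On the $j$th loop put $x=x_j+\ii u$. Then
$$
 e^{-\ii\pi s}e^{sx}=\lambda_j^{-s}e^{-\tau u}e^{\ii u/2},\qquad 1+\lambda_je^x=1-e^{\ii u}.
$$
So $e^{\ii u/2}F(e^x)$ is $u^{-m_j/2}$ times a function analytic at $0$. The value of that function at $0$ has modulus $A_j$, and its argument depends only on the multiplicities and on the ordering of the $\lambda_l$.

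Watson's lemma for loop integrals \citep[Ch.~4, \S5]{o:74} states that the full asymptotic expansion is obtained by integrating the local series term by term. By Hankel's formula, the loop integral of $e^{-\tau u}u^{-p}$ is a nonzero constant times $\tau^{p-1}/\Gamma(p)$. The first term has $p=m_j/2>0$, and gives the stated leading term.
\end{proof}

\end{document}
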